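# EXISTENCE AND BOUNDS FOR SOLUTIONS OF MULTISTAGE STOCHASTIC COMPLEMENTARITY PROBLEMS AND VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove an existence theorem for stochastic variational inequalities in discrete time, with finitely many variables per stage, on an arbitrary filtered probability space. It has two main consequences.

First, a continuous monotone multistage complementarity problem has a solution obeying a weighted $L^1$ bound if it satisfies a distributed constraint qualification and a recourse condition, each with finite expected gap. An infinite horizon also requires a transversality condition. No growth condition or uniform margin of feasibility is needed.

Second, a finite-horizon variational inequality with compact convex scenario constraints and a continuous mapping satisfying an integrable bound is solvable whenever it has a feasible nonanticipative policy. This needs no monotonicity, constraint qualification or recourse condition. The results apply to convex games and convex programs.

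AMS Classification: 90C33, 90C15, 49J40

Key Words: Stochastic complementarity, variational inequalities, nonanticipativity, fixed points, bounds

## SIGNIFICANCE AND EXPLANATION

With finitely many scenarios, multistage equilibria are found by Brouwer's theorem. With a continuum of scenarios, approximate equilibria can oscillate or concentrate, and their weak limits need not be equilibria. We take limits one stage at a time, along subsequences that depend on the scenario. Feasible policies supply the bounds that this requires.

## 1. The Multistage Complementarity Problem

Mangasarian and McLinden [9] bounded the solutions of a monotone complementarity problem by the gap at a feasible point, and obtained existence from a strictly feasible average of points. Their inequality has a conditional form that holds along almost every sample path. We use it to obtain existence where the set of policies has no useful compactness.

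Let $(\Omega,\mathcal F,P)$ be a probability space, and let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ generate $\mathcal F$. Write $E_t$ for conditional expectation given $\mathcal F_t$. Relations between random quantities hold almost surely. A sequence is *adapted* if its $t$th term is $\mathcal F_t$-measurable. A vector $a$ is *$t$-integrable* if $E_t|a|<\infty$, in which case $E_ta$ is defined. Stage $t$ has $k_t$ variables, with $k_0=0$. The horizon is *finite* if $k_t=0$ for all large $t$.

The multistage complementarity problem asks for adapted $z_t\in R^{k_t}$ such that

$$w_t(z):=H_t(z_{t-1},z_t)+E_tG_{t+1}(z_t,z_{t+1})\ge0,\qquad z_t\ge0,\qquad z_t\cdot w_t(z)=0. \tag{1.1}$$

Here $F_t=(G_t,H_t)$ is $\mathcal F_t$-measurable in the suppressed argument $\omega$ and continuous in the others. Writing $w_t(z)$ includes the requirement that $G_{t+1}(z_t,z_{t+1})$ be $t$-integrable.

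The variational inequality of Rockafellar and Wets [18] has $T$ stages, a random closed convex set $C(\omega)$ and a random continuous mapping $\Phi(\omega,\cdot)$ on it. A *policy* is an adapted $x=(x_1,\dots,x_T)$ with $x\in C$. One seeks a policy $x$ with

$$E[\Phi(x)\cdot(y-x)]\ge0\quad\text{for every policy }y. \tag{1.2}$$

With finitely many scenarios, (1.2) is finite dimensional [18]. Its formulation on a general probability space can be found in [22]. The general existence results known to us in that setting use some form of monotonicity together with boundedness or coercivity; see [2,3] for results of this kind and [14] for one-stage problems. Convex programs have a much fuller theory, based on duality [13,15,16].

We solve monotone problems (1.1) under distributed strict feasibility, recourse and, for an infinite horizon, transversality (Theorem 3.2). We solve feasible problems (1.2) with compact $C$ and an integrable bound, without monotonicity (Theorem 3.3). Both results come from the following problem, modeled on the optimality conditions of [16].

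Let $C_t\subset R^{k_{t-1}}\times R^{k_t}$ be nonempty, closed, convex, $\mathcal F_t$-measurable random sets, with points written $c=(c',c'')$. Put

$$X_0=\{0\},\qquad X_t=\operatorname{cl}\{c''\mid c\in C_t\},$$

and assume $C_t\subset X_{t-1}\times X_t$. Let $F_t:C_t\to R^{k_{t-1}+k_t}$ be continuous, with $F_t(\Pi_{C_t}c)$ being $\mathcal F_t$-measurable for each fixed $c$. Here $\Pi$ denotes Euclidean projection. We use the standard measurability and selection results of [17, Chapter 14] without further mention.

For adapted $a_t\in R^{k_{t-1}}$ such that each $a_{t+1}$ is $t$-integrable, put $\Delta a_t=(a_t,-E_ta_{t+1})$. The problem is to find such an $a$ and an adapted $z$ with

$$\xi_t:=(z_{t-1},z_t)\in C_t,\qquad [F_t(\xi_t)-\Delta a_t]\cdot(c-\xi_t)\ge0\quad\text{for all }c\in C_t. \tag{1.3}$$

The role of a feasible point is played by the following object.

**1.1 Definition** A *plan from time $\tau\ge0$* consists of adapted sequences $(y_t)_{t\ge\tau}$, $(b_t)_{t>\tau}$, $(e_t)_{t>\tau}$ and functions $h_t\ge0$ on $C_t$, continuous and measurable in the same sense as $F_t$. We require that $b_t$ be $(t-1)$-integrable for $t>1$, that $e_t\ge0$ and $E\sum_te_t<\infty$, and that for $t>\tau$

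$$\eta_t:=(y_{t-1},y_t)\in C_t,\qquad [F_t(c)-\Delta b_t]\cdot(c-\eta_t)\ge h_t(c)-e_t\quad\text{for all }c\in C_t. \tag{1.4}$$

The plan is *strict* if $\tau=0$ and, for each $t$, $h_t(c)\to\infty$ whenever $c\in C_t$, $|c''|\to\infty$ and $c'$ stays bounded.

For example, let $C_t$ be the nonnegative orthant and let $F_t$ be monotone. An adapted $y\ge0$ with $w_t(y)\ge0$ for $t>\tau$ and finite expected gap gives a plan by

$$b_t=G_t(\eta_t),\qquad h_t(c)=w_t(y)\cdot c'',\qquad e_t=y_t\cdot w_t(y). \tag{1.5}$$

Indeed $\Delta b_t=F_t(\eta_t)-(0,w_t(y))$, so (1.4) is the monotonicity inequality. The plan is strict if $\tau=0$ and $w(y)>0$.

**1.2 Theorem** (Bounds) Let a plan from time $\tau$ be given, and let $(z,a)$ satisfy (1.3) for $t>\tau$. Put

$$S_t=(z_{t-1}-y_{t-1})\cdot(a_t-b_t)+E_t\sum_{s\ge t}e_s,\qquad r_t=[F_t(\xi_t)-\Delta a_t]\cdot(\eta_t-\xi_t)\ge0.$$

Suppose $S_t\ge0$ for all large $t$, which is automatic for a finite horizon. Then

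$$E_t\sum_{s\ge t}\big(h_s(\xi_s)+r_s\big)\le S_t\qquad\text{for all }t>\tau. \tag{1.6}$$

In particular, if $\tau=0$, then $E\sum_t(h_t(\xi_t)+r_t)\le E\sum_te_t$.

**Proof** Put $c=\xi_t$ in (1.4) and add $r_t$. This gives

$$[\Delta a_t-\Delta b_t]\cdot(\xi_t-\eta_t)+e_t\ge h_t(\xi_t)+r_t.$$

The left side equals $S_t-E_tS_{t+1}$. Iterate up to a large $N$, drop $S_{N+1}\ge0$, and let $N\to\infty$. For the last assertion, $k_0=0$ gives $S_1=E_1\sum_te_t$. □

The proof uses no integrability of $a_{\tau+1}$. For one deterministic stage and the plan (1.5), the conclusion is the inequality behind [9, Theorem 1.1].

## 2. Fixed Points among Adapted Sequences

An *$\mathcal F_t$-subsequence* is a strictly increasing sequence of $\mathcal F_t$-measurable random indices. Substitution of such an index commutes with $E_s$ for $s\ge t$. Every almost surely bounded sequence of $\mathcal F_t$-measurable vectors converges along an $\mathcal F_t$-subsequence [7]. We need to choose the limit so that it also respects the preceding conditional expectation.

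**2.1 Lemma** Let $a^n\in R^d$ be $\mathcal F_{t+1}$-measurable, with $M:=\sup_nE_t|a^n|<\infty$ and $E_ta^n\to m$. Then $a^n$ converges along an $\mathcal F_{t+1}$-subsequence to a $t$-integrable $a$ with the following property.

If $v^n\to v$ are $\mathcal F_t$-measurable, $\psi\ge0$ is $t$-integrable, and $v^n\cdot a^n\ge-\psi$ for all $n$ beyond a fixed index, then

$$v\cdot E_ta\le v\cdot m. \tag{2.1}$$

In particular, $E_ta=m$ if the $|a^n|$ have a common $t$-integrable bound.

**Proof** It suffices to find a measurable cluster point $a$ of $(a^n)$ with the stated properties. The $j$th index can then be the first one after its predecessor with $|a^n-a|<1/j$. We may therefore pass to $\mathcal F_t$-subsequences freely.

*Step 1: atoms.* Call a nonnull $B\in\mathcal F_{t+1}$ a *conditional atom* if each of its $\mathcal F_{t+1}$-measurable subsets agrees, up to a null set, with some $B\cap A$, $A\in\mathcal F_t$. Take a maximal disjoint family $B_1,B_2,\dots$ of conditional atoms. The complement $B_0$ of their union contains no conditional atom.

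On $B_i$, $i\ge1$, the vector $a^n$ agrees with $E_t[a^n1_{B_i}]/E_t1_{B_i}$, where $0/0=0$. These quotients are $\mathcal F_t$-measurable and bounded in $n$. After passing to a diagonal $\mathcal F_t$-subsequence, we may assume that $a^n$ converges outside $B_0$.

We shall use this fact:

(∗) If $B\subset B_0$ is nonnull and $g\in R^D$ is bounded, both $\mathcal F_{t+1}$-measurable, then some nonzero $\mathcal F_{t+1}$-measurable $u$ satisfies $|u|\le1_B$ and $E_t[ug]=0$.

To prove it, choose $B'\subset B$ not of the form $B\cap A$. The event

$$A'=\{E_t1_{B'}>0,\ E_t1_{B\setminus B'}>0\}$$

is nonnull, since otherwise $B'=B\cap\{E_t1_{B'}>0\}$. Split $B'\cap A'$ in the same way and continue. We obtain disjoint $B^0,\dots,B^D\subset B$ whose conditional probabilities are all positive on one nonnull $A\in\mathcal F_t$. The $D+1$ vectors $E_t[g1_{B^i}]$ are linearly dependent. Choose an $\mathcal F_t$-measurable unit vector $(\alpha_i)$ expressing a dependence. Then $u=1_A\sum_i\alpha_i1_{B^i}$ proves (∗).

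*Step 2: a mixture of cluster points.* For $R=1,2,\dots$, let $\chi_R^n$ be the indicator of $\{R-1\le|a^n|<R\}$. Pass to an ordinary subsequence along which each $\chi_R^n(1,a^n)$ converges weakly in $L^2$, say to $(\lambda_R,\mu_R)$.

By Mazur's lemma, convex combinations of tails converge almost surely. Hence $(\lambda_R,\mu_R)$ lies in the convex hull of $0$ and the points $(1,c)$, where $c$ is a cluster point of $(a^n)$ with $|c|\le R$. Carathéodory's theorem and measurable selection give

$$(\lambda_R,\mu_R)=\sum_{i\in I_R}\theta_i(1,c_i).$$

Here the $I_R$ are disjoint finite index sets, $\theta_i\ge0$, $|c_i|\le R$, and $c_i$ is a cluster point wherever $\theta_i>0$.

For each integer $Q$, the inequalities

$$\sum_{R\le Q}\chi_R^n\le1,\qquad E_t\sum_{R\le Q}\chi_R^n\ge1-M/Q,\qquad E_t\sum_{R\le Q}R\chi_R^n\le M+1$$

pass to weak limits. Thus $\sum_i\theta_i=1$ and $\sum_RR\,E_t\lambda_R\le M+1$.

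*Step 3: removing the mixture.* Consider all $\mathcal F_{t+1}$-measurable families $(\theta_i')$ with

$$0\le\theta_i'\le1_{\{\theta_i>0\}},\qquad\sum_i\theta_i'\le1,\qquad E_t[\theta_i'(1,c_i)]=E_t[\theta_i(1,c_i)]\ \text{ for all }i.$$

They form a nonempty convex set, compact in the product of the weak $L^2$ topologies. Each member has $\sum_i\theta_i'=1$, because this sum has expectation one. Let $\theta'$ be an extreme point.

Suppose two components $\theta_i',\theta_l'$ are at least $\varepsilon>0$ on a nonnull $B\subset B_0$. Apply (∗) to $g=(1,c_i,c_l)$. Replacing these components by $\theta_i'\pm\varepsilon u$ and $\theta_l'\mp\varepsilon u$ contradicts extremality. So exactly one component is nonzero at almost every point of $B_0$.

Outside $B_0$, every $c_i$ with $\theta_i>0$ equals $\lim a^n$. Hence $a:=\sum_i\theta_i'c_i$ is almost surely a cluster point. Moreover

$$E_t|a|\le M+1,\qquad E_ta=\lim_{Q\to\infty}E_t\sum_{R\le Q}\mu_R.$$

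*Step 4: the inequality.* For $v^n$ and $\psi$ as in the statement and large $n$,

$$
\begin{aligned}
v^n\cdot E_t[a^n1_{\{|a^n|<Q\}}]&\le v^n\cdot E_ta^n+E_t[\psi1_{\{|a^n|\ge Q\}}]\\
&\le v^n\cdot E_ta^n+M/\sqrt Q+E_t(\psi-\sqrt Q)^+.
\end{aligned}
$$

The conditional expectation on the left is bounded by $Q$. Mazur's lemma therefore gives

$$v\cdot E_t\sum_{R\le Q}\mu_R\le v\cdot m+M/\sqrt Q+E_t(\psi-\sqrt Q)^+.$$

Letting $Q\to\infty$ proves (2.1). For the last assertion, let $v^n=v$ run over the signed coordinate vectors. □

The lemma is a conditional version of Fatou's lemma in several dimensions [1,20]. Step 3 is a conditional Lyapunov theorem of the kind due to Dynkin and Evstigneev [4], proved by the extreme point method of Lindenstrauss [8].

**2.2 Theorem** (Adapted fixed points) Let $Z_t$ be nonempty compact convex subsets of Euclidean spaces, and give $Z=\prod_tZ_t$ the product topology. Let $f_t:\Omega\times Z\to R^{d_t}$ be $\mathcal F$-measurable in $\omega$ and continuous on $Z$, with $E\max_Z|f_t|<\infty$. Let

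$$\varphi_t:\Omega\times Z_1\times\cdots\times Z_t\times R^{d_t}\to Z_t$$

be $\mathcal F_t$-measurable in $\omega$ and continuous in the other arguments. Then some adapted $u\in Z$ satisfies

$$u_t=\varphi_t\big(u_{\le t},E_tf_t(u)\big)\quad\text{for all }t,$$

where $u_{\le t}=(u_1,\dots,u_t)$.

**Proof** *Approximation.* Regard $f_t$ and $\varphi_t$ as random elements of separable spaces of continuous functions. Choose finitely valued, $\mathcal F_t$-measurable $\varphi_t^n$ that converge to $\varphi_t$ locally uniformly, almost surely. Choose a finitely valued $f^n=(f_1^n,\dots,f_n^n)$ with $E\max_Z|f_t^n-f_t|\le2^{-n}$ for $t\le n$. Let the constant $K_n\ge1$ bound $|f^n|$.

Fix $n$ and define finitely valued labels backwards. Put $\ell_{n+1}=f^n$. For $t\le n$ put $\ell_t=(\varphi_t^n,p_t)$. Here $p_t$ is a finitely valued, $\mathcal F_t$-measurable probability vector on the range of $\ell_{t+1}$, chosen within $2^{-n}/(nK_n)$ in the 1-norm of the conditional law of $\ell_{t+1}$ given $\mathcal F_t$.

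Consider arrays assigning a point $u_t(\ell_1,\dots,\ell_t)\in Z_t$ to each string of label values of length $t\le n$. Fix $u_t$ arbitrarily for $t>n$. Given an array, put

$$V_{n+1}(\ell_1,\dots,\ell_{n+1})=f^n(u),\qquad V_t(\ell_1,\dots,\ell_t)=\sum_\ell p_t(\ell)\,V_{t+1}(\ell_1,\dots,\ell_t,\ell),$$

where $f^n$ and $p_t$ are read from the labels. Replace $u_t$ by $\varphi_t^n(u_{\le t},V_{t,t})$, where $V_{t,t}$ is the $t$th block of $V_t$. This is a continuous self-map of a finite-dimensional compact convex set, so it has a fixed point by Brouwer's theorem.

Substituting the random labels gives an adapted $u^n$. By the choice of $p_t$ we have $|V_t-E_tV_{t+1}|\le2^{-n}/n$. Hence, for $t\le n$,

$$u_t^n=\varphi_t^n\big(u_{\le t}^n,\ E_tf_t(u^n)+\varepsilon_t^n\big),\qquad E|\varepsilon_t^n|\le2^{1-n}. \tag{2.2}$$

In particular $\varepsilon_t^n\to0$ almost surely.

*Passage to the limit.* For $s\le t$ put $M_{t,s}^n=E_tf_s(u^n)$, which is bounded by $E_t\max_Z|f_s|$. We construct nested subsequences. The $t$th is an $\mathcal F_t$-subsequence along which $u_{\le t}^n\to u_{\le t}$ and $M_{t,s}^n\to M_{t,s}$ for $s\le t$.

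The first exists by boundedness. Given the $t$th, apply Lemma 2.1 along it to $(M_{t+1,s}^n)_{s\le t}$. The limits satisfy

$$E_tM_{t+1,s}=M_{t,s}\qquad(s\le t). \tag{2.3}$$

Refine once more so that $u_{t+1}^n$ and $M_{t+1,t+1}^n$ converge. The resulting $u$ is adapted, and (2.2) gives $u_t=\varphi_t(u_{\le t},M_{t,t})$.

It remains to identify $M_{s,s}$. Fix $\varepsilon>0$. Functions of finitely many coordinates are dense among the continuous functions on $Z$, and the $\mathcal F_t$ generate $\mathcal F$. So there are $t\ge s$ and an $\mathcal F_t$-measurable random continuous function $\tilde f$ of the first $t$ coordinates such that $\zeta:=E_t\max_Z|f_s-\tilde f|$ has $E\zeta\le\varepsilon$.

The inequality $|M_{t,s}^n-\tilde f(u_{\le t}^n)|\le\zeta$ passes to the limit. Also $|E_tf_s(u)-\tilde f(u_{\le t})|\le\zeta$. By (2.3), $E|M_{s,s}-E_sf_s(u)|\le2\varepsilon$. Thus $M_{s,s}=E_sf_s(u)$. □

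The closest earlier result is that of Jacobovic, Levy and Solan [6]. They obtain mixed equilibria of Bayesian games with nested information, finitely many actions, bounded payoffs and Polish type spaces. The backward discretization above, and the idea of then selecting cluster points, follow their approach, which uses a selection theorem of Mertens [11]. Theorem 2.2 allows arbitrary continuous nonlinearities and needs no randomization. The unbounded case of Lemma 2.1 will let us dispense with compactness as well.

## 3. Existence and Boundedness of Solutions

**3.1 Theorem** (Existence) Suppose that the following hold.

(a) There is a strict plan.

(b) For each $\tau\ge1$ there are countably many plans from time $\tau$ whose initial states $y_\tau$ are almost surely dense in $X_\tau$.

(c) There are adapted $\pi_t\in R^{k_t}$ such that each plan in (a) and (b) has $E\delta_t\to0$, where

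$$\delta_t:=\sup_{x\in X_t}\,(y_t-x)\cdot(\pi_t-E_tb_{t+1})\ge0.$$

Then (1.3) has a solution that satisfies (1.6) for each of these plans. Condition (c) is automatic for a finite horizon.

**Proof** Let $L_t$ be the subspace parallel to the affine hull of $X_t$. Projecting $b_{t+1}$ on $L_t$ changes none of (1.4), $\delta_t$ and $S_t$, so assume $b_{t+1}\in L_t$. List the plans, with the strict one first. Choose $N_n>n$ beyond the starting times of the first $n$ plans, so that each of them has $E\delta_{N_n}\le2^{-n}$.

*Step 1: truncated problems.* Fix $n$ and put $N=N_n$. Let

$$\rho_t=n+\max|\eta_t|,\qquad\beta_t=n+\max|b_t|,$$

with maxima over those of the first $n$ plans that start before $t$. Define the nonempty compact convex sets

$$A_t=\{c\in C_t\mid|c|\le\rho_t\},\qquad B_t=\{b\in L_{t-1}\mid|b|\le\beta_t\}.$$

We allow stage $t$ to use its own copy $z_{t-1}'$ of the preceding state. We seek adapted $\xi_t=(z_{t-1}',z_t)\in A_t$ and $a_t\in B_t$, for $t\le N$, with

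$$[F_t(\xi_t)-(a_t,-m_t)]\cdot(c-\xi_t)\ge0\quad(c\in A_t), \tag{3.1}$$

$$(z_{t-1}'-z_{t-1})\cdot(b-a_t)\ge0\quad(b\in B_t). \tag{3.2}$$

Here $m_t=E_ta_{t+1}$ for $t<N$, and $m_N=\pi_N$. These conditions are equivalent to

$$\xi_t=\Pi_{A_t}\big(\xi_t-F_t(\Pi_{C_t}\xi_t)+(a_t,-m_t)\big),\qquad a_t=\Pi_{B_t}(a_t-z_{t-1}'+z_{t-1}).$$

Use the variables $u_t=(\xi_t/\rho_t,a_t/\beta_t)$, which lie in a product of unit balls. For $t<N$ put $f_t(u)=a_{t+1}/E_t\beta_{t+1}$. This is bounded by the integrable variable $\beta_{t+1}/E_t\beta_{t+1}$, and $m_t=(E_t\beta_{t+1})E_tf_t(u)$. Theorem 2.2 therefore gives a solution, which we mark with the superscript $n$.

*Step 2: bounds.* Take one of the first $n$ plans, and let $\tau<t\le N_n$. Add (1.4) at $c=\xi_t^n$, (3.1) at $c=\eta_t$ and (3.2) at $b=b_t$. With $U_t^n=(z_{t-1}^n-y_{t-1})\cdot(a_t^n-b_t)$, the result is

$$U_t^n+e_t\ge h_t(\xi_t^n)+(z_t^n-y_t)\cdot(m_t^n-E_tb_{t+1}).$$

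The last term equals $E_tU_{t+1}^n$ if $t<N_n$, and is at least $-\delta_{N_n}$ if $t=N_n$. Backward induction gives

$$U_t^n+E_t\Big(\sum_{s\ge t}e_s+\delta_{N_n}\Big)\ge h_t(\xi_t^n)\ge0. \tag{3.3}$$

For the $j$th plan, $\sum_{n\ge j}\delta_{N_n}$ is integrable. Hence the $E_t\delta_{N_n}$, $n\ge j$, have an integrable bound and tend to zero almost surely.

*Step 3: the limit at stage $t$.* Suppose we have an $\mathcal F_t$-subsequence along which $z_{t-1}^n\to z_{t-1}$ and $a_t^n\to a_t$. For $t=1$ this requires nothing. Work along this subsequence, discarding its first $t$ terms.

Eventually $|a_t^n|<\beta_t^n$. Then (3.2) says that the difference of the two copies of $z_{t-1}^n$ is orthogonal to $L_{t-1}$. It also lies in $L_{t-1}$, so it is zero. Now (3.3) for the strict plan shows that $z_t^n$ is bounded. Refine so that $\xi_t^n\to\xi_t=(z_{t-1},z_t)\in C_t$.

For each listed plan from time $t$, inequality (3.3) at stage $t+1$ gives

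$$(z_t^n-y_t)\cdot a_{t+1}^n\ge-\psi \tag{3.4}$$

beyond a fixed position in the subsequence. For the $j$th plan we may take the $t$-integrable variable

$$\psi=|b_{t+1}|\sup_n|z_t^n-y_t|+E_{t+1}\Big(\sum_{s>t}e_s+\sum_{i\ge j}\delta_{N_i}\Big),$$

where the supremum is along the current subsequence.

We claim that $m_t^n$ is almost surely bounded. At a sample point where it is not, $m_t^n/|m_t^n|$ has a limit $d\in L_t$, $|d|=1$, along indices with $|m_t^n|\to\infty$. Taking $E_t$ in (3.4) and using (b) gives $d\cdot(z_t-x)\ge0$ for all $x\in X_t$. On the other hand, (3.1) gives $d\cdot(c''-z_t)\ge0$ for all $c\in C_t$, and these $c''$ are dense in $X_t$. So $d$ is orthogonal to $L_t$, a contradiction.

Refine so that $m_t^n\to\bar m_t$. By (3.1),

$$[F_t(\xi_t)-(a_t,-\bar m_t)]\cdot(c-\xi_t)\ge0\quad(c\in C_t). \tag{3.5}$$

*Step 4: the next multiplier.* By (3.4),

$$E_t|(z_t^n-y_t)\cdot a_{t+1}^n|\le(z_t^n-y_t)\cdot m_t^n+2E_t\psi.$$

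Hence $E_t|(y_t-\tilde y_t)\cdot a_{t+1}^n|$ is bounded in $n$ for any two listed plans from time $t$. By (b), $\Omega$ splits into countably many sets in $\mathcal F_t$, on each of which finitely many fixed differences $y_t-\tilde y_t$ span $L_t$. Since $a_{t+1}^n\in L_t$, it follows that $\sup_nE_t|a_{t+1}^n|<\infty$.

Lemma 2.1 now gives an $\mathcal F_{t+1}$-subsequence along which $a_{t+1}^n$ tends to a $t$-integrable $a_{t+1}$. Apply (2.1) to (3.4) and use (b). We obtain

$$(x-z_t)\cdot E_ta_{t+1}\ge(x-z_t)\cdot\bar m_t\quad(x\in X_t).$$

Thus (3.5) remains true with $E_ta_{t+1}$ in place of $\bar m_t$. This is (1.3) at stage $t$, and the hypothesis of Step 3 now holds at stage $t+1$.

Induction produces a solution. For each listed plan and each $t>\tau$, the limit of (3.3) gives $S_t\ge0$. Theorem 1.2 gives (1.6). □

Mass may be lost in Step 4, so that $E_ta_{t+1}\ne\bar m_t$. Condition (b) forces the loss to be normal to $X_t$ at $z_t$, and such a loss preserves the variational inequality.

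**3.2 Theorem** (Monotone complementarity problems under a distributed constraint qualification) Let each $F_t=(G_t,H_t)$ be continuous and monotone on a fixed set $D_t\supset R_+^{k_{t-1}+k_t}$. Suppose that the following hold.

(a) There are adapted $y^1,\dots,y^p$ with $\eta_t^j=(y_{t-1}^j,y_t^j)\in D_t$, and constants $\lambda^j\ge0$ with sum one, such that

$$\hat y:=\sum_j\lambda^jy^j\ge0,\qquad\hat w:=\sum_j\lambda^jw(y^j)>0,\qquad\Gamma:=E\sum_t(\hat y_t\cdot\hat w_t+\kappa_t)<\infty,$$

where $\kappa_t=\frac12\sum_{i,j}\lambda^i\lambda^j[F_t(\eta_t^i)-F_t(\eta_t^j)]\cdot(\eta_t^i-\eta_t^j)\ge0$.

(b) (Recourse) For each $\tau\ge1$ and each rational $x\in R_+^{k_\tau}$ there is an adapted nonnegative $(y_t)_{t\ge\tau}$ with $y_\tau=x$, such that $G_{\tau+1}(y_\tau,y_{\tau+1})$ is $\tau$-integrable and

$$w_t(y)\ge0\ \ (t>\tau),\qquad E\sum_{t>\tau}y_t\cdot w_t(y)<\infty.$$

(c) (Transversality, needed only for an infinite horizon) For one adapted sequence $\pi$,

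$$E_tb_{t+1}\le\pi_t\ \text{ for large }t,\qquad E[y_t\cdot(\pi_t-E_tb_{t+1})]\to0.$$

This is required for each $y$ in (b), with $b_t=G_t(y_{t-1},y_t)$, and for $y=\hat y$, with $b_t=\sum_j\lambda^jG_t(\eta_t^j)$.

Then (1.1) has a solution $z$ with

$$E\sum_t\big(z_t\cdot\hat w_t+\hat y_t\cdot w_t(z)\big)\le\Gamma. \tag{3.6}$$

For a finite horizon, every solution satisfies (3.6).

**Proof** Let $C_t$ be the orthant. Put $\hat\eta_t=\sum_j\lambda^j\eta_t^j$ and $\hat F_t=\sum_j\lambda^jF_t(\eta_t^j)$. Averaging the monotonicity inequalities gives

$$[F_t(c)-\hat F_t]\cdot(c-\hat\eta_t)\ge-\kappa_t.$$

For $b_t=\sum_j\lambda^jG_t(\eta_t^j)$ we have $\Delta b_t=\hat F_t-(0,\hat w_t)$. So $\hat y$ gives a strict plan with $h_t(c)=\hat w_t\cdot c''$ and $e_t=\hat y_t\cdot\hat w_t+\kappa_t$. The sequences in (b) give plans by (1.5). Theorem 3.1 supplies $(z,a)$ with

$$0\le G_t(\xi_t)-a_t\perp z_{t-1},\qquad0\le H_t(\xi_t)+E_ta_{t+1}\perp z_t. \tag{3.7}$$

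For each of these plans and $t>\tau$, (1.6) and (3.7) give

$$y_{t-1}\cdot(G_t(\xi_t)-a_t)\le r_t\le S_t. \tag{3.8}$$

For $t\ge2$, use the plan from time $t-1$ that starts at $(1,\dots,1)$. Since $S_t$ is $(t-1)$-integrable, so are $G_t(\xi_t)-a_t$ and $G_t(\xi_t)$. Thus $w(z)$ is defined, and (3.7) implies (1.1).

Replacing $a_t$ by $G_t(\xi_t)$ gives another solution of (1.3). It lowers $S_t$ by the left side of (3.8), so $S_t$ stays nonnegative. For the strict plan we now have $r_t=\hat y_t\cdot w_t(z)$, and Theorem 1.2 gives (3.6). For a finite horizon, that theorem applies to any solution of (1.1), with $a_t=G_t(\xi_t)$. □

If $p=1$, then $\Gamma$ is the expected gap. For a finite horizon and square integrable $y^j$ and $F_t(\eta_t^j)$, expanding $\kappa_t$ gives $\Gamma=\sum_j\lambda^jE\sum_ty_t^j\cdot w_t(y^j)$. One deterministic stage therefore gives [9, Theorem 1.4], whose existence part for $p=1$ is due to Moré [12].

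The margin $\hat w$ need not be bounded away from zero. With $\pi=0$, condition (c) says that terminal stocks have nonnegative prices and vanishing expected value. For $p=1$, it also holds if each continuation in (b) coincides with $\hat y$ from some fixed stage on: take $\pi_t=E_tG_{t+1}(\hat y_t,\hat y_{t+1})$.

We turn to (1.2). Assume that $C$ and $\Phi(\Pi_Cx)$, for fixed $x$, are $\mathcal F$-measurable, and put $\mathcal F_t=\mathcal F$ for $t>T$.

**3.3 Theorem** (Compact constraints, without monotonicity) Let $C$ be compact and convex, and let $\Phi$ be continuous on $C$ with

$$E\big[\operatorname{diam}C\cdot\max_C|\Phi|\big]<\infty.$$

If there is a policy, then (1.2) has a solution.

**Proof** For each rational point $q$, choose countably many policies $y$ whose distances $|y-q|$ have as their infimum the essential infimum over all policies. Close the union of these families under rational convex combinations, and call the result $\{y^j\}$. Any policy $y$ satisfies $|y-q|\ge\inf_j|y^j-q|$ for all rational $q$. Hence $y\in\operatorname{cl}\{y^j\}$ almost surely.

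Take the history $x_{\le t}$ as the state at stage $t$. For $t\le T$ put

$$X_t=\operatorname{cl}\{y_{\le t}^j\},\qquad C_t=\{(x_{\le t-1},x_{\le t})\mid x_{\le t}\in X_t\},\qquad F_t=0. \tag{3.9}$$

These sets are compact, convex and $\mathcal F_t$-measurable, and $X_T\subset C$. Let all later states have dimension zero, and put $C_{T+1}=X_T\times\{0\}$ and $F_{T+1}=\Phi$.

Each $y^j$ gives a plan from every time, with $b=0$, $h=0$, $e_{T+1}=\operatorname{diam}C\cdot\max_C|\Phi|$ and all other $e_t=0$. Those from time $0$ are strict because the $C_t$ are bounded. Theorem 3.1 gives a policy $x$ and multipliers $a$ such that every policy $y$ satisfies

$$\Phi(x)\cdot(y-x)\ge a_{T+1}\cdot(y-x),$$

$$E_ta_{t+1}\cdot(y-x)_{\le t}\ge a_t\cdot(y-x)_{\le t-1}\qquad(t\le T).$$

Backward induction yields $E_t[\Phi(x)\cdot(y-x)]\ge a_t\cdot(y-x)_{\le t-1}$. The right side is zero for $t=1$. □

Thus the finite-dimensional theorem of Hartman and Stampacchia [5] holds for (1.2) on every probability space, under the stated integrable bound. It matters that the $\mathcal F_t$ are nested. A Bayesian game with finitely many actions gives a problem (1.2) on a product of simplices, and with unnested information there may be no measurable equilibrium [21].

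The same choice of states treats complementarity problems in which each block $\Phi_t$ of $\Phi$ depends on all the stages.

**3.4 Theorem** Let $C$ be the nonnegative orthant, and let $\Phi$ be continuous and monotone on it. Call a policy $y$ admissible if $\Phi(y)$ is integrable, and put $W_t(y)=E_t\Phi_t(y)$. Suppose that the following hold.

(a) Some admissible $\hat y$ has $W(\hat y)>0$ and $\Gamma:=E[\hat y\cdot W(\hat y)]<\infty$.

(b) Every rational nonnegative history of length $\tau\le T$ extends to an admissible $y$ with $W_t(y)\ge0$ and $E[y_t\cdot W_t(y)]<\infty$ for $t>\tau$.

Then there is a policy $x$ for which the iterated expectations $\bar w_t=E_tE_{t+1}\cdots E_T\Phi_t(x)$ exist, and

$$\bar w\ge0,\qquad x\cdot\bar w=0,\qquad E[x\cdot W(\hat y)+\hat y\cdot\bar w]\le\Gamma.$$

**Proof** Use the construction (3.9) with each $X_t$ an orthant, and again put $F_{T+1}=\Phi$. For a policy in (a) or (b) and $\tau<t\le T$, put

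$$b_t=E_t\Phi_{\le t-1}(y),\qquad h_t=W_t(y)\cdot x_t,\qquad e_t=y_t\cdot W_t(y),$$

where $x_t$ is the newest block of the state. Put $b_{T+1}=\Phi(y)$, and $h_t=e_t=0$ for $t>T$. Then (1.4) is an identity for $t\le T$ and is monotonicity for $t=T+1$. The plan from (a) is strict.

Let $(x,a)$ come from Theorem 3.1. Write $p\preceq q$ if $p\le q$ with equality in each coordinate where $x$ is positive. Then (1.3) reads

$$a_{T+1}\preceq\Phi(x),\qquad(a_t,0)\preceq E_ta_{t+1}\quad(t\le T).$$

Put $\tilde a_{T+1}=\Phi(x)$. Suppose inductively that $a_{t+1}\preceq\tilde a_{t+1}$ and that $(x,\tilde a)$ satisfies (1.3) after stage $t$. Apply Theorem 1.2 to $(x,\tilde a)$ and the plan from time $t$ whose history is all ones. It shows that the coordinates of $\tilde a_{t+1}-a_{t+1}\ge0$ have sum at most $S_{t+1}$, where $S_{t+1}$ is computed with $a$.

Hence $\tilde a_{t+1}$ is $t$-integrable. Define $(\tilde a_t,\bar w_t)=E_t\tilde a_{t+1}$. Then $(a_t,0)\preceq(\tilde a_t,\bar w_t)$. This gives complementarity and (1.3) at stage $t$, and continues the induction. Theorem 1.2 for $(x,\tilde a)$ and the strict plan gives the bound. □

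## 4. Solutions of Convex Games and Convex Programs

Assign each coordinate of $x=(x_1,\dots,x_T)$ to one of finitely many players. Let the cost $J_i(\omega,x)$ of player $i$ be measurable in $\omega$, continuously differentiable in $x$ and convex in that player's coordinates. Let $\Phi$ collect the players' gradients with respect to their own coordinates.

**4.1 Theorem** Suppose that $C$ and $\Phi$ satisfy the hypotheses of Theorem 3.3, that a policy exists, and that $E\max_C|J_i|<\infty$ for each $i$. Then there is a policy $x$ such that $EJ_i(y)\ge EJ_i(x)$ for every $i$ and every policy $y$ differing from $x$ only in the coordinates of player $i$.

**Proof** Take $x$ from Theorem 3.3. For such a $y$, convexity gives $J_i(y)-J_i(x)\ge\Phi(x)\cdot(y-x)$. □

This extends the existence theorem of Rosen [19], for differentiable costs, to pure open-loop strategies on an arbitrary filtration.

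Now consider the program, over adapted $x$,

$$\min\ E\sum_{t=1}^Tf_t(x_{t-1},x_t)\quad\text{s.t.}\quad g_t(x_{t-1},x_t)\le0,\quad x_t\ge0. \tag{4.1}$$

Here $f_t$ and the components of $g_t$ are $\mathcal F_t$-measurable in $\omega$, and convex and differentiable on the whole space. Put $\mathcal L_t=f_t+u_t\cdot g_t$ and $\mathcal L_{T+1}=0$. Let $\nabla'$ and $\nabla''$ denote gradients in the earlier and the later decision. The Karush–Kuhn–Tucker conditions for adapted $(x,u)$ are

$$0\le x_t\perp v_t:=\nabla''\mathcal L_t+E_t\nabla'\mathcal L_{t+1}\ge0,\qquad0\le u_t\perp s_t:=-g_t\ge0. \tag{4.2}$$

They have the form (1.1), with

$$z_t=(x_t,u_t),\qquad G_t=(\nabla'\mathcal L_t,0),\qquad H_t=(\nabla''\mathcal L_t,-g_t).$$

**4.2 Theorem** Suppose some adapted $(x,u)\ge0$ has $v>0$, $s>0$ and

$$\Gamma:=E\sum_t(x_t\cdot v_t+u_t\cdot s_t)<\infty.$$

Suppose also that the recourse condition 3.2(b) holds. Then (4.2) is solvable, and each solution $(\bar x,\bar u,\bar v,\bar s)$ satisfies

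$$E\sum_t(\bar x_t\cdot v_t+\bar u_t\cdot s_t+x_t\cdot\bar v_t+u_t\cdot\bar s_t)\le\Gamma. \tag{4.3}$$

If the $f_t$ have an integrable lower bound on the orthant, then $\bar x$ solves (4.1).

**Proof** Each $F_t$ is continuous and monotone on the orthant by [9, Lemma 2.1]. Theorem 3.2 gives existence and (4.3).

Let $\tilde x$ be feasible for (4.1), and put $d=\tilde x-\bar x$. With gradients taken at $(\bar x,\bar u)$, convexity and (4.2) give

$$f_t(\tilde x)\ge f_t(\bar x)+\nabla'\mathcal L_t\cdot d_{t-1}-E_t\nabla'\mathcal L_{t+1}\cdot d_t.$$

The lower bound makes the conditional expected costs well defined. Backward induction gives

$$E_t\sum_{r\ge t}f_r(\tilde x)\ge E_t\sum_{r\ge t}f_r(\bar x)+\nabla'\mathcal L_t\cdot d_{t-1}.$$

The last term vanishes for $t=1$. □

For convex programs, existence results of this type can also be obtained by duality [13,15]. Two linear programs show how far the conclusion and hypotheses of Theorem 3.2 can be changed. In both, $\mathcal F_1$ is trivial.

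**4.3 Example** (a) *The bound can be attained by a solution with no finite moment.* Let $\varepsilon\in(0,1]$ be revealed at stage 2. Choose $x$ at stage 1 and $p,q$ at stage 2 to solve

$$\min\ 3x+E(\varepsilon p+2q)\quad\text{s.t.}\quad x+\varepsilon p+q\ge1,\quad x,p,q\ge0.$$

Here $v=(3-Eu,\ \varepsilon(1-u),\ 2-u)$. The constant policy $x=p=0$, $q=2$, $u=\frac12$ is strictly feasible, with $\Gamma=\frac72$. Its second stage is a feasible continuation from every $x\ge0$.

The only solution of (4.2) is $\bar x=\bar q=0$, $\bar p=1/\varepsilon$, $\bar u=1$. The left side of (4.3) is $\frac12+1+2+0=\frac72$. For a suitable law of $\varepsilon$, the solution lies in no $L^r$, $r>0$, although the data and the strictly feasible policy are bounded.

(b) *Recourse cannot be omitted.* Let $\zeta$ be uniform on $(1,2)$ and revealed at stage 2. Choose $x\ge0$ at stage 1 to minimize $-x$ subject to $x\le\zeta$. Then $v=Eu-1$ and $s=\zeta-x$.

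The policy $x=0$, $u=2$ is strictly feasible, with $\Gamma=3$. But $s\ge0$ forces $x\le1$, and hence $s>0$. Complementarity then gives $u=0$ and $v=-1$, so (4.2) has no solution. This is the familiar effect of an induced constraint [15].

Strict feasibility cannot be weakened to feasibility either, even for one deterministic stage, by Megiddo's example [10]. Recourse is not necessary in every instance, since [9] handles finite scenario trees without it. Our limit argument uses both a first stage and the finite dimension of each stage, and we make no claim for continuous time.
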